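# ASYMPTOTIC LIMITS ON THE SPARSITY OF MINIMAX LOWPASS FIR FILTERS WITH FIXED BAND EDGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we bound the saving that any algorithm can achieve in the sparse minimax design of real lowpass FIR filters. The band edges are fixed, the ideal passband response is a pure delay, and a common passband and stopband tolerance tends to zero. The order, the delay, and the symmetry of the filter are unrestricted. We prove that, asymptotically, at most half of the coefficients of the shortest odd-length linear-phase design can be saved, and that one half is reached only for half-band specifications. Near those specifications, we determine the optimal sparsity to first order. A further bound depends on the arithmetic of the cutoff frequency. For the two sets of band edges tested by Jiang, Kwan, Zhu, and Liu, it limits the asymptotic saving to 9.4% and 13.2%. The latter figure is below all ten savings that they report for those bands at moderate tolerances.

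*Index Terms*— FIR digital filter, sparse filter design, minimax, lower bound, Remez inequality.

## 1. INTRODUCTION

A sparse FIR design spends extra delay elements in order to remove multipliers. Jiang, Kwan, Zhu, and Liu [1] compute such designs through the duals of a sequence of simplified $l_0$ problems, and their formulation does not require symmetric coefficients. Their second experiment keeps the band edges fixed and tightens the tolerance through ten levels. At every level, the sparse filter uses between 75% and 87% as many coefficients as a nonsparse one. We ask whether this proportion can persist, and how much a better algorithm could lower it.

Design heuristics such as [1] and [2] give upper bounds on the number of coefficients. In [3], lower bounds are computed by relaxation, for a given order and a single quadratic constraint. For nonsparse filters with fixed bands, the asymptotic length is determined by the Green function of two intervals [4], [5]. Half-band filters save about half of that length [6]. We know of no earlier bound showing that another sparsity pattern, possibly of much higher order, cannot save more.

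The closest mathematical results bound a polynomial that is small on part of the unit circle. The sharp Remez inequality [7] does so in terms of the degree, which a sparse design leaves free. The Turán–Nazarov inequality [8] counts terms instead, but its exponent does not vanish with the transition width $\Delta$. The recent extrapolation bound of Zhang [9] gives an exponent of order $\sqrt\Delta$ from a single band, whereas the correct order is $\Delta$. In [10], consecutive frequencies are shown to be the worst conditioned on one sufficiently short arc. Our argument uses both bands together. It shows that, on lowpass bands, the exponent of [7] remains valid when the degree is replaced by the number of terms, and that the cutoff frequency can force a much smaller exponent.

Section 2 states and proves the bounds. Section 3 evaluates them for the bands of [1], and Section 4 concludes.

## 2. PROPOSED LOWER BOUNDS

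### 2.1. Problem Formulation

Fix $0<\omega_p<\omega_s<\pi$, and write
$$\Omega_I=[0,\omega_p]\cup[\omega_s,\pi],\qquad \Delta=\omega_s-\omega_p,\qquad \omega_c=\tfrac12(\omega_p+\omega_s).$$
For $H(e^{j\omega})=\sum_{n=0}^N h_ne^{-jn\omega}$ with real $h_n$, the specification is
$$|H(e^{j\omega})-e^{-jd\omega}|\le\delta\ \text{ on }[0,\omega_p],\qquad |H(e^{j\omega})|\le\delta\ \text{ on }[\omega_s,\pi]. \tag{1}$$
These are the lowpass constraints of [1], imposed on the whole bands rather than on a grid.

Let $S(\delta)$ be the least $\|\mathbf h\|_0$ subject to (1), over all orders $N$ and all real delays $d$. Let $M(\delta)$ be the least odd length of a symmetric filter that satisfies (1) with $d=N/2$. For $0\le x<\pi/2$, define
$$\Gamma(x)=\operatorname{arsinh}(\tan x)=\ln\tan\left(\frac\pi4+\frac x2\right), \tag{2}$$
so that $\int_0^{\Gamma(x)}\operatorname{sech}\theta\,d\theta=x$.

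**Proposition 1:** For all band edges,
$$\liminf_{\delta\to0}\frac{S(\delta)}{\ln(1/\delta)}\ge\frac1{\Gamma(\Delta/2)},\qquad \liminf_{\delta\to0}\frac{S(\delta)}{M(\delta)}\ge\frac12 . \tag{3}$$
If $\omega_c=\pi/2$, both limits exist and equality holds. Otherwise, the second inequality is strict.

**Proposition 2:** Suppose that $\mu\ge0$, $\kappa-\mu>\Delta/2$, and
$$\operatorname{dist}(k\omega_c,\pi\mathbb Z)\ge\kappa-\mu k,\qquad k=1,2,\dots \tag{4}$$
Then
$$\liminf_{\delta\to0}\frac{S(\delta)}{\ln(1/\delta)}\ge\left[\frac\kappa\pi\,\Gamma\!\left(\frac{\pi\Delta}{4(\kappa-\mu)}\right)\right]^{-1}. \tag{5}$$

**Proposition 3:** Let $a\le b$ be the two band lengths $\omega_p$ and $\pi-\omega_s$, in increasing order. If
$$4\operatorname{arcosh}(b/a)<\ln\cot(b/2), \tag{6}$$
then
$$\lim_{\delta\to0}\frac{S(\delta)}{\ln(1/\delta)}=\frac1{\ln\cot(b/2)}. \tag{7}$$

Condition (6) defines an open neighborhood of the half-band specifications. Within it, narrowing the shorter band gives no first-order saving.

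### 2.2. Proof Strategy

We first remove the ideal response. Let $C(\omega)=\sum c_ne^{-jn\omega}$ have $s\ge1$ nonzero real coefficients, and put
$$T=\ln\big(\|C\|_\infty/\|C\|_{\Omega_I}\big),$$
where both norms are supremum norms. Let $R(\omega_p,\omega_s)\in[0,\infty]$ be the least $R$ such that, for every $\varepsilon>0$, all such $C$ satisfy
$$T\le(R+\varepsilon)s+O_\varepsilon(1). \tag{8}$$
Shrinking the bands cannot decrease $R$. The substitution $c_n\mapsto(-1)^nc_n$ shows that exchanging the two band lengths does not change it.

Suppose that $\mathbf h$ satisfies (1). Fix a large integer $m$, and set
$$\epsilon=\frac{\pi}{2m},\qquad H_0(\omega)=e^{jd\omega}H(e^{j\omega}),\qquad c_n=h_n\sin((n-d)\epsilon).$$
Then $s\le\|\mathbf h\|_0$ and $2|C(\omega)|=|H_0(\omega-\epsilon)-H_0(\omega+\epsilon)|$. Hence $|C|\le\delta$ on $[0,\omega_p-\epsilon]\cup[\omega_s+\epsilon,\pi]$. Telescoping from $0$ to $\pi$ gives $\|C\|_\infty\ge(1-2\delta)/(2m)$. Therefore,
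$$\liminf_{\delta\to0}\frac{S(\delta)}{\ln(1/\delta)}\ge\frac1{R(\omega_p-\epsilon,\omega_s+\epsilon)}. \tag{9}$$
For small $\epsilon$, this change of bands preserves the hypotheses of all three propositions. Their bounds are continuous in $\epsilon$, so it suffices to bound $R$.

If $R>R_0>0$, there is a sequence of polynomials with $T\to\infty$ and $s/T\to\sigma<1/R_0$. In Sections 2.3–2.5, we take any sequence with $T\to\infty$ and $s/T\to\sigma<\infty$, and bound $\sigma$ from below. All $o(\cdot)$ and $O(\cdot)$ terms there refer to this sequence and are uniform on the real line.

We interpolate the coefficients by an entire function and derive inequalities for its logarithm, in which zero-valued coefficients act as a loss. A rearrangement argument then limits the height of that logarithm.

### 2.3. Local Inequalities

Let $\eta=\sqrt T$, and scale $C$ so that $\|C\|_{\Omega_I}=e^{-\pi\eta}/2$. Define
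$$\Phi(z)=j\epsilon_0+\frac1\pi\int_0^\pi C(\omega)e^{j\omega z}d\omega,\qquad \Psi(z)=\frac{\Phi(z)+\overline{\Phi(\bar z)}}2 . \tag{10}$$
Then $\Psi(n)=c_n$ for every integer $n$. Since $\Psi$ has countably many zeros and does not depend on $\epsilon_0$, we can choose $0<\epsilon_0<e^{-\pi\eta}/2$ so that $\Phi$ has no real zero. On the real line, let $\varphi$ be a smooth argument of $\Phi$, and let
$$f=\ln^+|\Phi|,\qquad g=\ln^+|\Psi|.$$
These functions are continuous and compactly supported, with $0\le g\le f$. Since $\max|c_n|\ge\|C\|_\infty/s$, we have $\max g\ge T-o(T)$.

Let $p(t)=\eta/(\pi(\eta^2+t^2))$. We claim that
$$\begin{aligned}|\Phi(x+j\eta)|&\le3\exp\big((p*f)(x)-\omega_p\eta\big),\\ |\Phi(x-j\eta)|&\le3\exp\big((p*f)(x)+\omega_s\eta\big),\\ |\Psi(x\pm j\eta)|&\le3\exp\big((p*g)(x)+\omega_s\eta\big).\end{aligned} \tag{11}$$
Indeed, let $\Phi_0$ be the contribution of $[\omega_p,\omega_s]$ to (10). Then $|\Phi-\Phi_0|$ is at most $e^{-\pi\eta}$ for $\operatorname{Im}z\ge0$, and at most $1$ for $\operatorname{Im}z\ge-\eta$. The function $e^{-j\omega_pz}\Phi_0(z)$ is bounded in the upper half-plane, with boundary modulus at most $2e^f$. The Poisson inequality for its logarithm gives the first line. The other lines follow from $e^{-j\omega_sz}\Phi_0$ in the lower half-plane and $e^{j\omega_sz}\Psi_0$ in the upper one, where $\Psi_0$ is formed from $\Phi_0$ as in (10).

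Next, define
$$q(t)=\frac1{2\eta}\operatorname{sech}\frac{\pi t}{2\eta},\qquad K=p*q,\qquad Lv=\frac{v-K*v}{\eta}. \tag{12}$$
Like $p$ and $q$, the kernel $K$ is an even probability density that decreases on $(0,\infty)$. Because $q$ has exponential tails and $T/\eta\to\infty$, we have $T^2K(Ty)/\eta\to1/(\pi y^2)$ for $y\ne0$.

If $v$ is continuous and compactly supported, $\tau\ge0$, and $E=\{v>\tau\}$, the evenness of $K$ gives
$$\int_ELv=\frac1\eta\int_E\int_{E^c}\big(v(x)-v(y)\big)K(x-y)\,dy\,dx\ge0. \tag{13}$$

We also use the Poisson–Jensen inequality [11] in the strip $|\operatorname{Im}z|\le\eta$. Let $V$ be subharmonic in the plane and bounded above in the strip. Suppose that $V(t\pm j\eta)\le\psi(t)$, and that the Riesz measure of $V$ dominates a nonnegative measure $m$ on the real line. Then
$$V(x)\le(q*\psi)(x)-(G*m)(x),\qquad G(t)=\ln\coth\frac{\pi|t|}{4\eta}. \tag{14}$$

Here $\int G=\pi\eta$. The truncated kernel $\chi=\min\{G,G(1)\}/(\pi\eta)$ satisfies $1-o(1)\le\int\chi\le1$ and $\chi(0)=o(1)$. Let $\Lambda$ be the counting measure of $\{n:c_n\ne0\}$, and $Z$ that of the real zeros of $\Psi$. Set
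$$\rho=\chi*\Lambda,\qquad \zeta=\pi\min\{\chi*Z,1\},\qquad \xi=\chi*|\varphi'-\omega_c|.$$
Note that $\int\rho\le s$.

**Lemma 1:** We have
$$Lf\le\Delta/2-\xi+o(1)\quad\text{on }\{f>0\}, \tag{15}$$
$$Lg\le\omega_s-\zeta+o(1)\quad\text{on }\{g>0\}, \tag{16}$$
$$Lf\le-\omega_p+\frac{64\pi^2\eta}{K*(f-g)}+o(1)\quad\text{on }\{f>0\}, \tag{17}$$
where (17) is void if the denominator vanishes. On the whole line,
$$\rho\le1+o(1),\qquad \zeta+\pi\rho\ge\pi-o(1),\qquad \zeta+\xi\ge\omega_c-o(1). \tag{18}$$
Under the hypotheses of Proposition 2, also
$$\xi+\kappa\rho\ge\kappa-\mu-o(1). \tag{19}$$

*Proof:* For $z=x+jy$, consider
$$V(z)=\max\{\ln|\Phi(z)|+\omega_cy,\ \ln|\Phi(\bar z)|-\omega_cy\}.$$
By (11), $V\le p*f+\Delta\eta/2+\ln3$ on both boundary lines. The two entries of the maximum are harmonic near the real axis and agree on it. Their $y$-derivatives there are $\pm(\omega_c-\varphi')$. Hence the Riesz measure of $V$ dominates $\pi^{-1}|\varphi'-\omega_c|\,dx$, and (14) gives (15). Taking $V=\ln|\Psi|$ and $m=Z$ gives (16).

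Let $u=f-g$. From $|\Phi(\bar z)|\le2|\Psi(z)|+|\Phi(z)|$ and (11),
$$\ln|\Phi(x\pm j\eta)|\le(p*f)(x)-\omega_p\eta+\ln9+\big(2\pi\eta-(p*u)(x)\big)_+ .$$
Translating $p$ by $t$ changes it by a factor of at most $e(t)=2(1+t^2/\eta^2)$, and $\int qe=4$. Thus
$$(K*u)(x)\le4(p*u)(x)\le4e(t)(p*u)(x+t).$$
By Markov's inequality, the set of $t$ with $(p*u)(x+t)<2\pi\eta$ has $q$-measure at most $32\pi\eta/(K*u)(x)$. Applying (14) to $\ln|\Phi|$ with $m=0$ proves (17).

The kernel $\chi$ is a superposition of indicators of intervals, with total weight $\chi(0)$. Consequently, if nonnegative measures satisfy $m_1(J)+O(1)\ge m_2(J)$ for all bounded intervals $J$, then $\chi*m_1+o(1)\ge\chi*m_2$. This yields (18) from
$$\Lambda(J)\le|J|+1,\qquad Z(J)+\Lambda(J)\ge|J|-1,$$
$$\pi Z(J)+\pi\ge\int_J\varphi'\ge\omega_c|J|-\int_J|\varphi'-\omega_c|.$$
The last line holds because $\Psi$ vanishes whenever $\varphi\in\pi/2+\pi\mathbb Z$.

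Finally, let $n_1<\dots<n_l$ be the integers in $J$ at which $c_n=0$, so that $l\ge|J|-1-\Lambda(J)$. Each difference $\varphi(n_{i+1})-\varphi(n_i)$ lies in $\pi\mathbb Z$. By (4),
$$\int_J|\varphi'-\omega_c|\ge\kappa(l-1)-\mu|J|\ge(\kappa-\mu)|J|-\kappa\Lambda(J)-2\kappa .$$
This gives (19). ■

### 2.4. Height Estimate

Let $v\ge0$ be continuous and compactly supported, with one such function for each member of the sequence. Suppose that, for constants $\kappa,A>0$,
$$Lv\le\kappa\rho-A+o(1)\quad\text{on }\{v>0\}. \tag{20}$$
Then (13) with $\tau=0$ shows that $|\{v>0\}|=O(T)$.

Put $T_1=T^{3/4}$. The next lemma follows the level-set symmetrization method of Talenti, whose nonlocal version appears in [12].

**Lemma 2:** Assume (20) and $\max v\ge T-o(T)$. Suppose that, for a constant $B>0$ and every fixed $r\in(0,1)$,
$$\int_{\{v>rT\}}Lv\le(A+B)\,|\{v>rT-T_1\}|-A\,|\{v>rT\}|+o(T). \tag{21}$$
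Then
$$\kappa\sigma\,\Gamma\!\left(\frac{\pi B}{2(A+B)}\right)\ge\pi . \tag{22}$$

*Proof:* Write $E_r=\{v>rT\}$. By Helly's selection theorem, we may assume that $|E_r|/T\to\ell(r)$ for all $r\in(0,1)$, where $\ell$ is bounded and nonincreasing.

At a maximum point $x^*$ of $v$, (18), (20), and the monotonicity of $K$ give
$$O(1)\ge Lv(x^*)\ge(1-r-o(1))\int_{|y|>|E_r|/(2T)}\frac{T^2K(Ty)}\eta\,dy .$$
Since $1/y^2$ is not integrable at zero, Fatou's lemma shows that $\ell(r)>0$.

For $E\subset F$, let $Q(E,F)=\eta^{-1}\int_E\int_{F^c}K(x-y)\,dy\,dx$. Slicing $v(x)-v(y)$ in (13) by levels gives
$$\frac1T\int_{E_r}Lv\ge\int_0^1Q\big(E_{\max(r,r')},E_{\min(r,r')}\big)\,dr'.$$
The Riesz rearrangement inequality [13] states that, for given $|E|$ and $|F|$, the integral $\int_E\int_FK(x-y)\,dy\,dx$ is largest for concentric intervals. These therefore minimize $Q$. For concentric intervals of lengths $l_1<l_2$, the limiting kernel $1/(\pi y^2)$ gives the value $\frac2\pi\ln\frac{l_2+l_1}{l_2-l_1}$. By Fatou's lemma,
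$$\liminf\frac1T\int_{E_r}Lv\ge U(\ell(r)),\qquad U(x):=\frac2\pi\int_0^1\ln\left|\frac{x+\ell(r')}{x-\ell(r')}\right|dr'.$$
Comparing with (20) and (21), we obtain
$$U(x)\le\min\{Bx,\ \kappa\sigma-Ax\} \tag{23}$$
at $x=\ell(r)$, for every continuity point $r$ of $\ell$.

Let $\nu$ be the distribution of $\ell$, and let $x_0=\max\operatorname{supp}\nu$. By lower semicontinuity, (23) holds at every positive point of $\operatorname{supp}\nu$. On each component of $(0,x_0)\setminus\operatorname{supp}\nu$, the function $U$ is convex, because its integrand has second derivative $(x-\ell)^{-2}-(x+\ell)^{-2}>0$. By dominated convergence, $U$ is continuous up to the endpoints of that component, with limit $0$ if the endpoint is $0$. The right side of (23) is concave. Hence (23) holds throughout $(0,x_0]$.

Now substitute $x=x_0\operatorname{sech}\theta$ and $\ell(r')=x_0\operatorname{sech}\theta'$. The integrand of $U$ becomes
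$$\ln\coth\frac{\theta+\theta'}2+\ln\coth\frac{|\theta-\theta'|}2 .$$
Its integral over $\theta>0$ is $\int_{\mathbb R}\ln\coth(|\theta|/2)\,d\theta=\pi^2/2$, whatever the value of $\theta'$. Thus $\int_0^\infty U(x_0\operatorname{sech}\theta)\,d\theta=\pi$.

Let $\alpha=\pi B/(2(A+B))$. Use the second bound in (23) for $\theta<\Gamma(\alpha)$, and the first for larger $\theta$. Then
$$\pi\le\kappa\sigma\Gamma(\alpha)-Ax_0\alpha+Bx_0\left(\frac\pi2-\alpha\right)=\kappa\sigma\Gamma(\alpha).\qquad■$$

*Proof of Proposition 2:* Take $v=f$, $A=\kappa-\mu-\Delta/2$, and $B=\Delta/2$. Inequalities (15) and (19) give (20). Integrating (15), with $\xi\ge0$, gives (21). By (22), $R$ is at most the bracketed quantity in (5). The claim follows from (9). ■

### 2.5. Bound for Arbitrary Cutoffs

Proposition 1 requires both $f$ and $g$. Between them they account for both bands, but their level sets can differ greatly. We relate these sets through an obstacle problem.

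**Lemma 3:** For all band edges, $R(\omega_p,\omega_s)\le\Gamma(\Delta/2)$.

*Proof:* Write $a=\omega_p$ and $b=\pi-\omega_s$. We may assume that $a<b$, by exchanging the bands or, if they are equal, by shrinking one of them and passing to the limit. Let $\lambda=a/b<1$.

Starting from $w_0=g$, iterate $w_{i+1}=\max\{g,K*w_i-b\eta\}$. This sequence is nondecreasing. A compactly supported trapezoid $\bar w\ge g$ with sufficiently gentle slopes satisfies $K*\bar w-b\eta\le\bar w$, so it bounds every $w_i$. The limit $w$ is therefore compactly supported and solves
$$w=\max\{g,\ K*w-b\eta\}. \tag{24}$$
This equation also shows that $w$ is continuous.

Put $\beta=Lw+b\ge0$. Wherever $\beta>0$, we have $w=g$, and hence $Lw\le Lg$. By (16), (18), and $\zeta\le\pi$,
$$\beta\le\pi-\zeta+o(1)\le\pi\rho+o(1)\quad\text{on }\{w>0\}. \tag{25}$$
Thus $w$ satisfies (20) with $\kappa=\pi$ and $A=b$. In particular, $|\{w>0\}|=O(T)$.

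For $f$, (15) and (18) give
$$Lf+a\le\zeta+o(1)\quad\text{on }\{f>0\}. \tag{26}$$
On the same set, $K*f\ge f-O(\eta)$, while $K*g\le K*w\le w+b\eta$ everywhere. Since $\eta=o(T_1)$, (17) implies
$$Lf+a\le o(1)\quad\text{wherever }f-w>(1-\lambda)T_1. \tag{27}$$

Apply (13) to $\{f>T_1\}$. The part where $w>0$ contributes at most $O(T)$. On the remainder, $Lf\le-a+o(1)$. Therefore, $|\{f>T_1\}|=O(T)$.

Fix $r\in(0,1)$, and define
$$E=\{w>rT\},\qquad E'=\{w>rT-T_1\},\qquad F=\{f-\lambda w>(1-\lambda)rT\}.$$
For large $T$, we have $F\subset\{f>T_1\}$, so $|F|=O(T)$. Every point of $E$ with $\beta>0$ belongs to $F$, because $w=g\le f$ there. Also, $L(f-\lambda w)=Lf+a-\lambda\beta$. Applying (13) to $f-\lambda w$ therefore gives
$$\lambda\int_E\beta\le\lambda\int_F\beta\le\int_F(Lf+a).$$
On $F\setminus E'$, we have $f-w>(1-\lambda)T_1$. Using (27) there and (26) on $F\cap E'$, we find
$$\lambda\int_E\beta\le\int_{E'}\zeta+o(T).$$
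On the other hand, (25) gives $\int_E\beta\le\int_{E'}(\pi-\zeta)+o(T)$. Adding the two inequalities cancels $\zeta$, and leaves
$$\int_ELw\le\frac{\pi}{1+\lambda}|E'|-b|E|+o(T).$$
This is (21) with $A+B=\pi b/(a+b)$ and $B=b\Delta/(a+b)$. Since $\max w\ge\max g\ge T-o(T)$, Lemma 2 yields $\sigma\Gamma(\Delta/2)\ge1$. ■

### 2.6. Attainability

Let $\mathcal G$ be the Green function, with pole at infinity, of the complement of $[-1,\cos\omega_s]\cup[\cos\omega_p,1]$. Let $\gamma$ be its maximum over the gap between the intervals. On the vertical line through the maximizer, $\mathcal G\ge\gamma$. Hence the ideal zero-phase response, as a function of $x=\cos\omega$, extends analytically to $\{\mathcal G<\gamma\}$.

By Walsh's theorem [4], such a function is approximated on the two intervals by polynomials of degree $m$ with error at most $e^{-(\gamma-o(1))m}$. This gives the classical estimate (see also [5])
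$$M(\delta)\le\frac{2+o(1)}{\gamma}\ln\frac1\delta . \tag{28}$$

**Lemma 4:** We have $\gamma\ge\Gamma(\Delta/2)$, with strict inequality if $\omega_c\ne\pi/2$.

*Proof:* Use the variable $y=(1-x)/(1+x)=\tan^2(\omega/2)$, and let $t_p=\tan(\omega_p/2)$, $t_s=\tan(\omega_s/2)$, and $y_0=t_pt_s$. The domain becomes the complement of $[0,t_p^2]\cup[t_s^2,\infty]$, and the pole moves to $-1$.

Put $u=t_s-t_p$ and $v=1+y_0$, so that $u/v=\tan(\Delta/2)$. The map $J(y)=(y-y_0)^2/y$ takes the domain two-to-one onto the complement of $[u^2,\infty]$. The preimages of $-v^2$ are $-1$ and $-y_0^2$. Mapping further by $\sqrt{u^2-J}$ onto a half-plane, we obtain
$$\mathcal G(y_0,-1)+\mathcal G(y_0,-y_0^2)=\ln\frac{\sqrt{u^2+v^2}+u}{\sqrt{u^2+v^2}-u}=2\Gamma(\Delta/2),$$
where the second argument denotes the pole. Reflection in the circle $|y|=y_0$ preserves the domain and exchanges the poles. The two terms are therefore equal, and $\gamma\ge\Gamma(\Delta/2)$.

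If $\omega_c\ne\pi/2$, then $y_0\ne1$. The difference of the two Green functions vanishes on the circle and is positive on the side containing $-1$. By Hopf's lemma, its derivative along the real axis at $y_0$ is nonzero. The derivative of their sum is zero, since $J'(y_0)=0$. Thus $y_0$ does not maximize $\mathcal G(\cdot,-1)$ on the gap. ■

*Proof of Proposition 1:* Lemma 3 and (9) give the first inequality. With (28), they give $\liminf S/M\ge\gamma/(2\Gamma(\Delta/2))$. Lemma 4 then gives the second inequality and its strictness.

Now let $\omega_c=\pi/2$, and let $H_0$ be a feasible zero-phase response of length $M(\delta)$. The half-band response $\frac12[H_0(\omega)+1-H_0(\pi-\omega)]$ is also feasible, and it contains only odd harmonics and a constant. Hence $S(\delta)\le(M(\delta)+3)/2$. Together with (28) and Lemma 4, this proves both equalities. ■

For Proposition 3, we use Theorem 1.1 of [9]. It states that a sum $P$ of $l$ complex exponentials with real frequencies satisfies
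$$|P(x)|\le c\,l\,e^{4l\operatorname{arcosh}x}\,\|P\|_{L^2[-1,1]},\qquad x\ge1, \tag{29}$$
with an absolute constant $c$.

*Proof of Proposition 3:* Condition (6) forces $b<\pi/2$. Write $\gamma_b=\ln\cot(b/2)=\Gamma(\pi/2-b)$. A filter designed for the bands $[0,b]$ and $[\pi-b,\pi]$ satisfies (1), so Proposition 1 gives the upper bound in (7).

For the lower bound, we show that $R\le\gamma_b$. By symmetry and scaling, suppose that $|C|\le1$ for $|\omega|\le a$ and for $|\omega-\pi|\le b$. Split $C$ into its even-indexed and odd-indexed parts $\frac12[C(\omega)\pm C(\omega+\pi)]$, and let $s_1\le s_2$ be their numbers of terms.

Both parts have modulus at most $1$ on $[-a,a]$, and they differ by at most $1$ on $[-b,b]$. Apply (29), after rescaling, to the part with $s_1$ terms. By (6), both parts are then $O(se^{\gamma_bs_1})$ on $[-b,b]$.

Their moduli have period $\pi$, so the same bound holds on $[\pi-b,\pi+b]$. Lemma 3, applied to each part with these enlarged bands, gives
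$$\ln\|C\|_\infty\le\gamma_bs_1+(\gamma_b+\varepsilon)s_2+\ln s+O_\varepsilon(1).$$
Since $s_1+s_2=s$, we have $R\le\gamma_b$, and (9) completes the proof. ■

## 3. NUMERICAL EXAMPLES

We evaluate the bounds for the two sets of band edges in [1]. In both cases the passband and stopband tolerances tend to zero together, as in (1).

The first example has $\omega_p=0.0436\pi$ and $\omega_s=0.0872\pi$. Take $\kappa=0.0688\pi$ and $\mu=0.0034\pi$. The distance in (4) is at least $0.0654\pi$ for $k\le14$, and at least $0.019\pi$ for $15\le k\le20$. For larger $k$, the right side of (4) is negative. Hence (4) holds, and the bracket in (5) equals $0.0688\,\Gamma(\pi/6)$.

The second example has $\omega_p=0.55\pi$ and $\omega_s=0.6\pi$. Take $\kappa=0.2\pi$ and $\mu=0.025\pi$. Only $k\le7$ needs checking, which is done in Table I. The bracket in (5) equals $0.2\,\Gamma(\pi/14)$.

**Table I.** VERIFICATION OF (4) FOR EXAMPLE 2

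| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $\operatorname{dist}(k\omega_c,\pi\mathbb Z)/\pi$ | 0.425 | 0.150 | 0.275 | 0.300 | 0.125 | 0.450 | 0.025 |
| $(\kappa-\mu k)/\pi$ | 0.175 | 0.150 | 0.125 | 0.100 | 0.075 | 0.050 | 0.025 |

Table II collects the results. Its third row follows from (28) and Lemma 4.

**Table II.** BOUNDS AS $\delta\to0$

| Quantity | Example 1 | Example 2 |
|---|---|---|
| $\liminf S/\ln(1/\delta)$, by Proposition 1 | ≥ 14.58 | ≥ 12.71 |
| $\liminf S/\ln(1/\delta)$, by Proposition 2 | ≥ 26.46 | ≥ 22.09 |
| $\limsup M/\ln(1/\delta)$ | ≤ 29.18 | ≤ 25.44 |
| $\liminf S/M$ | ≥ 0.906 | ≥ 0.868 |

The ten sparse-to-nonsparse ratios in Table IV of [1] range from $37/49\approx0.755$ to $44/51\approx0.863$. For all sufficiently small $\delta$, no filter on those bands attains any of these ratios against the shortest linear-phase design, whatever its order or delay. This does not contradict the reported designs, whose tolerances exceed $0.02$.

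## 4. CONCLUSIONS

For real lowpass filters with fixed bands, a pure-delay passband target, and a vanishing tolerance, sparse design saves asymptotically at most half of the coefficients. Half-band filters attain this limit, and they remain optimal to first order for nearby specifications. For the band edges used in [1], the possible asymptotic savings are at most 9.4% and 13.2%.

The proofs do not say how small $\delta$ must be, and they do not cover magnitude-only specifications. The exact leading constant of $S(\delta)$ away from the region (6) is not determined here. In particular, it remains open whether any fixed fraction can be saved for the bands of Section 3.

## 5. REFERENCES

[1] A. Jiang, H. K. Kwan, Y. Zhu, and X. Liu, "Minimax design of sparse FIR digital filters," in *Proc. IEEE Int. Conf. Acoust., Speech, Signal Process.*, 2012.

[2] T. Baran, D. Wei, and A. V. Oppenheim, "Linear programming algorithms for sparse filter design," *IEEE Trans. Signal Process.*, vol. 58, pp. 1605–1617, 2010.

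[3] D. Wei and A. V. Oppenheim, "Sparsity maximization under a quadratic constraint with applications in filter design," in *Proc. IEEE Int. Conf. Acoust., Speech, Signal Process.*, 2010.

[4] J. L. Walsh, *Interpolation and Approximation by Rational Functions in the Complex Domain*, 5th ed. Providence, RI: Amer. Math. Soc., 1969, ch. IV.

[5] J. Shen and G. Strang, "The asymptotics of optimal (equiripple) filters," *IEEE Trans. Signal Process.*, vol. 47, pp. 1087–1098, 1999.

[6] F. Mintzer, "On half-band, third-band, and Nth-band FIR filters and their design," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 30, pp. 734–738, 1982.

[7] S. Tikhonov and P. Yuditskii, "Sharp Remez inequality," *Constr. Approx.*, vol. 52, 2020; arXiv:1809.09726.

[8] F. L. Nazarov, "Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type," *St. Petersburg Math. J.*, vol. 5, pp. 663–717, 1994.

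[9] R. Zhang, "Optimal extrapolation bounds for sparse Fourier sums," arXiv:2607.10501, 2026.

[10] L. Demanet and N. Nguyen, "The recoverability limit for superresolution via sparsity," arXiv:1502.01385, 2015.

[11] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge, U.K.: Cambridge Univ. Press, 1995.

[12] V. Ferone and B. Volzone, "Symmetrization for fractional elliptic problems: a direct approach," *Arch. Ration. Mech. Anal.*, vol. 239, 2021.

[13] E. H. Lieb and M. Loss, *Analysis*, 2nd ed. Providence, RI: Amer. Math. Soc., 2001, ch. 3.
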